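\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}
\title{Sharp Error Estimates on Arbitrary Bounded Domains for the Augmented Subspace Method with a Torsion-Weighted Coarse Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that a single boundary value problem supplies a coarse space for the augmented subspace method on every bounded open set in $\R^d$, $d\ge2$. Let $L=-\Delta+\beta$ with Dirichlet conditions and a bounded potential $\beta\ge0$, and let $w=L^{-1}1$ be the torsion function. The coarse space consists of $w$ times the multilinear functions of a Cartesian grid of size $H$ which ignores the boundary. We prove that its squared energy error for unit $L^2$ data is at most $CH\|w\|_\infty^{1/2}$, where $C$ depends only on $d$. The same quantity bounds the error in the reciprocal of every Ritz value. Divided by the gap between reciprocal eigenvalues, it bounds the contraction factor of the iteration. The estimate carries over to the Crouzeix--Raviart element on Lipschitz polytopes in two and three dimensions, provided that the fine mesh satisfies an explicit resolution condition. The first order in $H$ is optimal: on a slit cube it is attained by the iteration, and no other weight or fixed polynomial degree approximates to a better order.
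\end{abstract}

\section{Introduction}

Elliptic eigenvalue problems on complicated domains lead to very large matrices, because the mesh has to follow every hole, crack and corner. General eigensolvers such as the Lanczos method and LOBPCG \cite{Knyazev} work at this size throughout. Methods with a coarse space do the spectral part of the work in low dimension and leave only linear boundary value problems to the fine mesh.

The two-grid method \cite{XuZhou} makes one correction of this kind. The augmented subspace method, which grew out of the multilevel correction scheme \cite{LinXie}, repeats it. Each step solves one source problem per eigenpair, followed by a Rayleigh--Ritz problem on the sum of a fixed coarse space $X$ and the span of the solutions. Parallel and nonnested versions are studied in \cite{XuXieZhang,DangNonnested}.

Dang, Wang, Xie and Zhou \cite{DangEnhanced} analysed the method for conforming elements, and Guan, Wang, Xie and Zhou \cite{Guan} did so for the Crouzeix--Raviart (CR) element. They showed that each step reduces the error by a factor of order $\eta_a^2(X)$, where
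\begin{equation}\label{eta}
\eta_a(X)=\sup_{\|f\|_b=1}\ \inf_{x\in X}\|Tf-x\|_a .
\end{equation}
Here $T$ is the solution operator, $\|\cdot\|_a$ is the energy norm and $\|\cdot\|_b$ is the $L^2$ norm. For linear elements on a triangulation of size $H$ of a convex polygon, the factor is $O(H^2)$.

On a complicated domain this coarse space is no longer available. A fitted triangulation has at least as many vertices as the domain has corners. An unfitted one carries no nonzero conforming function if every cell contains a hole. Composite and cut elements \cite{HackbuschSauter,Hansbo} and pixel approximations \cite{Rosler} avoid fitted meshes, but their analysis needs hypotheses on the boundary. Multiscale methods \cite{BabuskaLipton,MalqvistPeterseim,XieZhangOwhadi} reach second order without elliptic regularity, at the price of fine-scale problems for every coarse patch or basis function. We ask whether \emph{one} fine-scale function is enough, whatever the domain.

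Our candidate is the torsion function $w=T1$, and our coarse space is $X_H=wS_H$, where $S_H$ is the multilinear space of a Cartesian grid. Multiplying trial functions by a weight goes back to Kantorovich \cite{Kantorovich}. It underlies weighted splines and $\phi$-FEM \cite{Hollig,Duprez}, whose estimates assume a regular boundary and a regular weight. It is also related to partition of unity enrichment \cite{MelenkBabuska} and to adaptive aggregation \cite{Brezina}.

The closest analytical results that we know are those of Dal Maso, Garroni and Murat \cite{DalMasoGarroni,DalMasoMurat}. They use products of $w$ with smooth functions as test functions and correctors for arbitrary sequences of perforated domains, and obtain convergence without a rate. Under the name of landscape function, $w$ is also used to predict eigenvalues and the location of eigenfunctions \cite{FilocheMayboroda,ADFJM,Villeroche}. We are not aware of an earlier rate for $wS_H$ that is uniform over all domains or all potentials.

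For the Dirichlet problem for $-\Delta+\beta$ with bounded $\beta\ge0$, we obtain the following results.
\begin{itemize}
\item On every bounded open set in $\R^d$, $d\ge2$,
\begin{equation}\label{intro}
\eta_a^2(X_H)\le C\,H\,\|w\|_\infty^{1/2},
\end{equation}
with $C$ depending only on $d$ (Theorem \ref{main}). Nothing is assumed about the regularity, the topology or the length scales of the boundary, and $C$ does not depend on the size of $\beta$.
\item The contraction factor of the augmented subspace method is at most the right side of \eqref{intro} divided by the gap between reciprocal eigenvalues (Theorem \ref{iteration}). After a shift, a fixed number of coarse grid points per wavelength suffices on every domain (Corollary \ref{shift}). The fully discrete CR method obeys the same bound when the fine mesh is accurate enough (Theorem \ref{CR}). For the Laplacian on a polygon in the unit square, it suffices that the mesh size and the energy error of the fine source problem be at most $H$, and its $L^2$ error at most $H^2$.
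\item The order in $H$ cannot be improved in this generality, either for the approximation or for the iteration (Theorem \ref{sharp}).
\end{itemize}

The proof starts from the observation that the positive and negative parts of $Tf-cw$ are subsolutions on all of $\R^d$ with disjoint supports. The monotonicity formula of Alt, Caffarelli and Friedman \cite{ACF}, in the form due to Caffarelli, Jerison and Kenig \cite{CJK}, prevents both from being large near the same point. This principle gives Lipschitz bounds in two-phase free boundary problems, and two-sided bounds for harmonic measure \cite{Bishop}. Here it takes the place of boundary regularity for the quotient $Tf/w$.

Section \ref{S2} proves \eqref{intro}. Section \ref{S3} applies it to the augmented subspace method and the CR element. Section \ref{S4} shows that the estimates are sharp, and Section \ref{S5} concludes.

\section{Torsion-weighted discretization of the eigenvalue problem}\label{S2}

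Let $\Omega\subset\R^d$, $d\ge2$, be a nonempty bounded open set, let $0\le\beta\in L^\infty(\Omega)$, and put $L=-\Delta+\beta$ and $V=H_0^1(\Omega)$. Functions on $\Omega$ are extended by zero. We write $\|\cdot\|_A$ for the $L^2$ norm and $\av{\cdot}{A}$ for the mean value over a set $A$. In this section $C$ denotes constants that depend only on $d$. Define
\[
a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+\beta uv),\qquad b(u,v)=\int_\Omega uv,
\]
with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. The eigenvalue problem is to find $(\lambda,u)\in\R\times V$ with $\|u\|_a=1$ and
\begin{equation}\label{evp}
a(u,v)=\lambda\, b(u,v),\qquad\forall v\in V.
\end{equation}
Its eigenpairs are $(\lambda_i,u_i)$, with $0<\lambda_1\le\lambda_2\le\cdots$, and we set $\mu_i=1/\lambda_i$. The operator $T:L^2(\Omega)\to V$ is given by $a(Tf,v)=b(f,v)$ for all $v\in V$.

Let $w=T1$, and let $\ell>0$ be any number such that
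\begin{equation}\label{ell}
0\le w\le\ell^2 .
\end{equation}
By the maximum principle, we may take $\ell=1$ if $\Omega\subset(0,1)^d$, and $\ell=\Lambda^{-1/2}$ if $\beta\ge\Lambda>0$.

Let $S_H$ be the space of continuous functions on $\R^d$ that are multilinear on each cell of the grid $H\mathbb Z^d$, with hat functions $\phi_z$. The coarse space is
\[
X_H=wS_H\subset V .
\]
If $\Omega\subset(0,1)^d$, its dimension is at most $(H^{-1}+2)^d$. For bounded $\psi\in H^1_{\rm loc}(\R^d)$, testing $Lw=1$ with $w\psi^2$ gives the well-known relations (cf. \cite{ADFJM})
\begin{align}
\|w\psi\|_a^2&=\int\big(w^2|\nabla\psi|^2+w\psi^2\big),\label{ground}\\
\int\psi^2|\nabla w|^2&\le\int\big(4w^2|\nabla\psi|^2+2w\psi^2\big).\label{cacc}
\end{align}
In particular, the coarse matrices involve $\Omega$ and $\beta$ only through local moments of $w$ and $w^2$.

We use the following theorem of Caffarelli, Jerison and Kenig.

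\begin{lemma}[{\cite[Theorem 1.3 and Rem.~1.5]{CJK}}]\label{CJK}
Let $U_1,U_2$ be continuous on $\R^d$, with $0\le U_i\le1$, $U_1U_2=0$, and $\Delta U_i\ge-1$ in the sense of distributions. For $x\in\R^d$ put $A_i(r)=\int_{B(x,r)}|\nabla U_i(y)|^2|y-x|^{2-d}\,dy$. Then $A_i(r)\le C$ and $A_1(r)A_2(r)\le Cr^4$ for $0<r\le1$.
\end{lemma}

The next three lemmas are proved under the temporary assumption
\begin{equation}\label{A}
\partial\Omega\text{ is smooth},\qquad w\le1,\qquad 0<H\le1,\qquad 0\ne f\in L^\infty(\Omega).
\end{equation}
Smoothness only justifies the calculations and enters no constant. We write
\[
v=Tf,\qquad \omega=w+H^2 .
\]
Under \eqref{A}, $T$ maps bounded functions into $C^1(\overline\Omega)\cap W^{2,p}(\Omega)$ for every $p<\infty$, and $w>0$ in $\Omega$. For $x\in\Omega$, the formula
\[
P_x(A)=(T1_A)(x)/w(x)
\]
defines a probability measure on $\Omega$, and $v(x)/w(x)=\int f\,dP_x$.

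If $F$ is bounded and $F\le1$, then $U=(TF)^+$ satisfies $\Delta U\ge-1$ on all of $\R^d$. Indeed, $U+|x|^2/(2d)$ is subharmonic where $U>0$, because $\beta\ge0$, and it has the sub-mean value property at the zeros of $U$. Every continuous $U$ with $\Delta U\ge-1$ satisfies
\begin{equation}\label{mv}
U(x)\le\av{U}{B(x,r)}+r^2 .
\end{equation}

\begin{lemma}\label{twopoint}
For all $x,x'\in\Omega$ and all measurable $A\subset\Omega$,
\[
w(x)w(x')\,|P_x(A)-P_{x'}(A)|^2\le C|x-x'|^2\max\{P_x(A),P_{x'}(A)\}.
\]
\end{lemma}

\begin{proof}
We may assume that $P_x(A)>P_{x'}(A)$. Let $c>0$ be the mean of these two numbers, and put
\[
U_1=(T1_A-cw)^+,\qquad U_2=(w-c^{-1}T1_A)^+ .
\]
Both functions are bounded by $w\le1$, and they satisfy the hypotheses of Lemma \ref{CJK}. Let $m_i(r)=\sup_{B(x,r)}U_i$ and $\Pi(r)=m_1(r)m_2(r)$. By \eqref{mv},
\[
m_i(r/2)\le2^d\av{U_i}{B(x,r)}+r^2 .
\]

Fix $r\le1$. If one of the sets $\{U_i>0\}$ fills at most the fraction $2^{-d-3}$ of $B(x,r)$, then $m_i(r/2)\le m_i(r)/8+r^2$ for this $i$. Hence $\Pi(r/2)\le\Pi(r)/8+r^2$.

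Otherwise each $U_i$ vanishes on at least that fraction of the ball. The Poincar\'e inequality then gives $\av{U_i}{B(x,r)}\le CA_i(r)^{1/2}$, and Lemma \ref{CJK} yields $\Pi(r/2)\le Cr^2$.

In both cases $\Pi(r/2)\le\Pi(r)/8+Cr^2$. Since $\Pi\le1$, iteration gives $\Pi(r)\le Cr^2$ for all $r>0$. The assertion follows from
\[
\frac{w(x)w(x')}{4c}\,\big(P_x(A)-P_{x'}(A)\big)^2=U_1(x)U_2(x')\le\Pi(2|x-x'|). \qedhere
\]
\end{proof}

To pass from indicator functions to $L^2$ data, we construct a majorant of small energy. A prime denotes evaluation at $x'$ instead of $x$.

\begin{lemma}\label{majorant}
There is a continuous function $0\le\varphi\in H^1(\R^d)$, vanishing outside $\Omega$, such that
\begin{equation}\label{energy}
\int_\Omega\Big(|\nabla\varphi|^2+\frac{\varphi^2|\nabla w|^2}{w^2}+\frac{\varphi^2}{w}\Big)\le CH\|f\|_b^2,
\end{equation}
\begin{equation}\label{size}
H|v|\le\omega^{1/2}\varphi,
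\end{equation}
and, whenever $|x-x'|_\infty\le22H$,
\begin{equation}\label{det}
|vw'-v'w|\le C\varphi\,\big(w^{1/3}w'^{\,2/3}+w^{1/6}w'^{\,5/6}\big)+C\varphi'\big(w^{2/3}w'^{\,1/3}+w^{5/6}w'^{\,1/6}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat f=|f|+|\Omega|^{-1/2}\|f\|_b$, so that $\|\hat f\|_b\le2\|f\|_b$. In $\Omega$ define
\[
G=\frac{T(\hat f^{5/3})}{w},\qquad\sigma=G^{3/5},\qquad\varphi=\Theta(w)\sigma,\qquad\text{where }\ \Theta(s)=\min\{H^{1/3}s^{2/3},H^{2/3}s^{1/3}\}.
\]
The number $\sigma(x)$ is the $L^{5/3}(P_x)$ norm of $\hat f$. Hence $\sigma$ lies between two positive constants, and $|v|\le w\sigma$. As $Hs\le\Theta(s)(s+H^2)^{1/2}$ for $0\le s\le1$, we obtain \eqref{size}.

The left side of \eqref{det} vanishes unless $x,x'\in\Omega$. In that case put $s=(ww')^{1/2}$ and $p=\max\{P_x(A),P_{x'}(A)\}$. Lemma \ref{twopoint} gives
\[
s\,|P_x(A)-P_{x'}(A)|\le\min\{sp,\,CHp^{1/2}\}\le C\,\Theta(s)\,p^{2/3}.
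\]
Here we use the first entry of the minimum if $s\le H$, and the geometric mean with weights $1/3$ and $2/3$ if $s>H$.

For $A=\{\pm f>t\}$, Chebyshev's inequality gives $p^{2/3}\le\min\{1,((\sigma+\sigma')/t)^{10/9}\}$. Integrating over $t>0$, we find
\[
|vw'-v'w|=s^2\Big|\int f\,dP_x-\int f\,dP_{x'}\Big|\le Cs\,\Theta(s)(\sigma+\sigma').
\]
Now $\Theta(s)\le\Theta(w)\max\{(w'/w)^{1/6},(w'/w)^{1/3}\}$, and likewise with $w$ and $w'$ exchanged. This proves \eqref{det}.

For \eqref{energy}, put $Z=w\sigma^2=wG^{6/5}$. Since $G$ and $w\nabla G$ are bounded, $Z$ is Lipschitz and belongs to $V$. The identity $L(w\psi)=\psi-w^{-1}\dv(w^2\nabla\psi)$ and the convexity of $G\mapsto G^{6/5}$ give
\begin{equation}\label{LZ}
LZ=G^{6/5}+\tfrac65G^{1/5}(\hat f^{5/3}-G)-\tfrac6{25}wG^{-4/5}|\nabla G|^2\le\hat f^2-\tfrac23w|\nabla\sigma|^2
\end{equation}
almost everywhere in $\Omega$. For $\epsilon>0$ let
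\[
\Psi(s)=\int_\epsilon^\infty\min\{s,t\}\,\Theta(t)^2t^{-3}\,dt .
\]
This function is concave with a Lipschitz derivative. Denoting its derivatives by dots, we have
\[
0\le s\dot\Psi(s)\le\Psi(s)\le\int_0^\infty\Theta(t)^2t^{-2}\,dt=6H.
\]
For $s>\epsilon$ we also have $\dot\Psi(s)\ge\Theta(s)^2/(2s^2)$ and $-\ddot\Psi(s)=\Theta(s)^2/s^3$.

Test \eqref{LZ} with the compactly supported function $(\Psi(w)-\delta)^+$ and let $\delta\to0$. This gives
\[
a(Z,\Psi(w))+\tfrac23\int_\Omega w\Psi(w)|\nabla\sigma|^2\le6H\|\hat f\|_b^2 .
\]
Testing $Lw=1$ with $Z\dot\Psi(w)$, and using $\beta Z(\Psi(w)-w\dot\Psi(w))\ge0$, gives
\[
a(Z,\Psi(w))\ge\int_\Omega Z\big(\dot\Psi(w)-\ddot\Psi(w)|\nabla w|^2\big).
\]
We combine these inequalities and let $\epsilon\to0$:
\[
\int_\Omega\Big(\frac{\varphi^2}{2w}+\frac{\varphi^2|\nabla w|^2}{w^2}+\frac13\Theta(w)^2|\nabla\sigma|^2\Big)\le24H\|f\|_b^2 .
\]
Since $|\nabla\varphi|\le\Theta(w)|\nabla\sigma|+\varphi|\nabla w|/w$, this proves \eqref{energy}. Finally, $\varphi$ tends to zero at $\partial\Omega$, so its extension by zero lies in $H^1(\R^d)$.
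\end{proof}

For a node $z\in H\mathbb Z^d$, let $Q_z^j=z+(-jH,jH)^d$ and $Q_z=Q_z^{11}$. Let $\mathcal B_z$ be the part of the integral in \eqref{energy} over $Q_z\cap\Omega$, and put
\[
c_z=\frac{\av{v}{Q_z}}{\av{\omega}{Q_z}},\qquad E_z=H^{-1}\|v-c_zw\|_{Q_z^6}.
\]
We fix a smooth radial mollifier $\rho\ge0$ supported in $B(0,H)$, with $\int\rho=1$ and $|\nabla^k\rho|\le CH^{-d-k}$ for $k\le2$. The next lemma says that, near each node, either $v$ is close to a multiple of $w$ or $w$ is nearly constant.

\begin{lemma}\label{dichotomy}
Every node satisfies
\begin{equation}\label{cz}
H^{d+2}c_z^2\le C\mathcal B_z .
\end{equation}
There is a constant $C_0=C_0(d)$ with the following property. If $E_z^2>C_0\mathcal B_z$, then there are $\kappa=\kappa_z\in(0,1]$ and $t=t_z\ge H^2$ such that
\begin{gather}
\kappa E_z^2\le C\mathcal B_z,\qquad H^2\le C\kappa t,\qquad\|\nabla w\|_{Q_z^5}^2\le C\kappa t^2H^{d-2},\label{flat1}\\
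\omega\le3t\ \text{ on }Q_z^6,\qquad\rho*w\ge t/4\ \text{ on }Q_z^5.\label{flat2}
\end{gather}
\end{lemma}

\begin{proof}
We omit the index $z$. Let $m=\av{\omega}{Q}$ and $\xi=m^{-1}\sup_{Q^6}\omega$. By \eqref{mv}, $\omega\le Cm$ on $Q^{10}$, so $\xi\le C$. For $x\in Q^6$,
\[
m\,(v-cw)(x)=\frac1{|Q|}\int_Q(vw'-v'w)\,dx'+H^2v(x).
\]
We estimate the integral by \eqref{det} and the Cauchy--Schwarz and Jensen inequalities. By \eqref{size}, the last term is at most $\omega\varphi$ in absolute value. The result is $|v-cw|\le C\xi^{1/6}(\varphi+\av{\varphi^2}{Q}^{1/2})$ on $Q^6$, and therefore
\begin{equation}\label{Exi}
E^2\le C\xi^{1/3}H^{-2}\|\varphi\|_Q^2 .
\end{equation}

Let $t$ be a median of $\omega$ on $Q$, so that $H^2\le t\le2m$. By the Poincar\'e inequality,
\begin{equation}\label{med}
\|\varphi\|_Q^2\le C\|\varphi\|^2_{Q\cap\{\omega\le t\}}+CH^2\|\nabla\varphi\|_Q^2\le Ct\mathcal B .
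\end{equation}
From \eqref{size} we get $H^2c^2\le\av{\varphi^2}{Q}/m$. Together with \eqref{med}, this proves \eqref{cz}.

Now suppose that $E^2>C_0\mathcal B$. By \eqref{Exi} and \eqref{med}, the number $\kappa=H^2\mathcal B/\|\varphi\|_Q^2$ is well defined and positive, and the first two inequalities of \eqref{flat1} hold. Moreover $\kappa\le C\xi^{1/3}/C_0$. We choose $C_0$ so large that $\kappa^3\le\xi$ and that $\kappa$ is as small as is needed below. The other constants in this proof do not depend on $C_0$.

For $s>0$, let $\vartheta=\min\{1,(\omega/s-1)^+\}$. Then $|\nabla\vartheta|\le2|\nabla w|/w$ in $\Omega$, so $\vartheta\varphi$ and $(1-\vartheta)\varphi$ have Dirichlet integrals at most $C\mathcal B$ on $Q$. These functions vanish on $\{\omega\le s\}$ and $\{\omega\ge2s\}$, respectively. A function $\psi$ that vanishes on $A\subset Q$ satisfies $|A|\,\|\psi\|_Q^2\le CH^{d+2}\|\nabla\psi\|_Q^2$. Hence one of the two sets meets $Q$ in measure at most $C\kappa H^d$. Taking $s=t$ and $s=t/2$, and recalling that $t$ is a median, we obtain
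\begin{equation}\label{small}
\big|\{x\in Q:\ \omega(x)\notin(t/2,2t)\}\big|\le C\kappa H^d .
\end{equation}
Since $H^2\le C\kappa t$, this implies $\rho*w\ge t/4$ on $Q^5$.

Let $N_j=\sup_{Q^j}(\omega-2t)^+$. Applying \eqref{mv} to $(\omega-2t)^+$ and using \eqref{small}, we get $N_j\le C\kappa N_{j+1}+H^2$ for $j\le10$. Also
\[
N_{10}\le Cm\le C(N_6+2t)/\xi\le C\kappa^{-3}(N_6+2t).
\]
Thus $N_6\le C\kappa^4N_{10}+2H^2\le C\kappa(N_6+t)$, which gives $N_6\le t$. This proves \eqref{flat2}.

Finally, let $\zeta$ be a cutoff function for $Q^5$ in $Q^6$, and apply \eqref{cacc} with $\psi=\zeta(\varphi-\av{\varphi}{Q})$. Using $w\le3t$, $H^2\le t$ and the Poincar\'e inequality, we find
\[
\av{\varphi}{Q}^2\|\nabla w\|^2_{Q^5}\le2\int\psi^2|\nabla w|^2+2\int_{Q^5}\varphi^2|\nabla w|^2\le Ct^2\mathcal B .
\]
Since $|Q|\av{\varphi}{Q}^2\ge(1-C\kappa)\|\varphi\|_Q^2$, the last inequality of \eqref{flat1} follows.
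\end{proof}

We can now prove the main estimate. Assumption \eqref{A} is not part of its statement.

\begin{theorem}\label{main}
Let $\Omega\subset\R^d$, $d\ge2$, be bounded and open, let $0\le\beta\in L^\infty(\Omega)$, and let $\ell$ satisfy \eqref{ell}. There is a constant $C_*$, depending only on $d$, such that for every $H>0$ and every $f\in L^2(\Omega)$ some $g_H\in S_H$ satisfies
\begin{equation}\label{mainest}
\|Tf-wg_H\|_a^2\le C_*H\ell\,\|f\|_b^2,\qquad\|g_H\|_\infty\le(H\ell)^{-d/4}\|f\|_b .
\end{equation}
In particular, $\eta_a^2(X_H)\le C_*H\ell$.
\end{theorem}

\begin{proof}
In Steps 1--4 we assume \eqref{A} and construct $g_H\in S_H$ with
\begin{equation}\label{goal}
\|v-wg_H\|_a^2\le CH\|f\|_b^2,\qquad\|g_H\|_\infty\le\|f\|_\infty .
\end{equation}
Put $\varepsilon_z^2=\mathcal B_z+H^2\|f\|_{Q_z}^2$ and $\varepsilon^2=\sum_z\varepsilon_z^2$. By \eqref{energy}, $\varepsilon^2\le CH\|f\|_b^2$. We call a node \emph{flat} if $E_z^2>C_0\mathcal B_z$, and \emph{rough} otherwise. Only finitely many nodes are flat or have $c_z\ne0$.

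\medskip\noindent\emph{Step 1. A smooth quotient near the flat nodes.}
Let $\tau=(\rho*w^2)^{1/2}$, and define
\[
\gamma=\rho*(wv)/\tau^2\qquad\text{on }\{\tau>0\}.
\]
Let $z$ be flat and $x\in Q_z^4$. By \eqref{flat1} and \eqref{flat2},
\begin{equation}\label{tau}
t/4\le\tau(x)\le3t,\qquad H^k|\nabla^k(\tau^2)(x)|\le C\kappa^{1/2}t^2\quad(k=1,2).
\end{equation}
For any constant $c$ and $e=v-cw$, we have $\tau^2(\gamma-c)=\rho*(we)$. Therefore
\begin{equation}\label{gam}
H^k|\nabla^k(\gamma-c)(x)|\le Ct^{-1}H^{-d/2}\|v-cw\|_{B(x,H)}\qquad(k=0,1,2).
\end{equation}

The Laplacian of $\gamma$ is smaller than this bound suggests. For $\psi\in C_c^\infty(\R^d)$, evaluating $a(v,\psi w)-a(w,\psi v)$ shows that $\dv(w\nabla v-v\nabla w)=v-wf$ on all of $\R^d$. Hence $\Delta(we)=v-wf+2\dv(e\nabla w)$, and
\[
\tau^2\Delta\gamma=\rho*(v-wf)+2\dv\big(\rho*(e\nabla w)\big)-2\nabla(\tau^2)\cdot\nabla\gamma-(\gamma-c)\Delta(\tau^2).
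\]
Take $c=c_z$. By \eqref{flat1}, \eqref{tau} and \eqref{gam}, each of the last three terms is at most $CtH^{-1-d/2}\kappa^{1/2}E_z$ in absolute value. Writing $v=e+c_zw$, we bound the first term by
\[
CtH^{-1-d/2}\big(H^2t^{-1}E_z+H^{1+d/2}|c_z|+H\|f\|_{Q_z}\big).
\]
Thus \eqref{cz} and \eqref{flat1} give
\begin{equation}\label{lap}
tH^{1+d/2}|\Delta\gamma|\le C\varepsilon_z\qquad\text{on }Q_z^4 .
\end{equation}

\medskip\noindent\emph{Step 2. Gluing.}
Let $\{\zeta_z\}$ be a nonnegative partition of unity with $\zeta_z\in C_c^\infty(Q_z^1)$ and $|\nabla^k\zeta_z|\le CH^{-k}$ for $k\le2$. Put
\[
\chi=\sum_{z\text{ flat}}\zeta_z,\qquad g=\chi\gamma+\sum_{z\text{ rough}}c_z\zeta_z .
\]
Then $g$ is smooth, and $|g|\le\|f\|_\infty$ because $|v|\le\|f\|_\infty w$. We call $z$ \emph{deep} if all nodes $y$ with $|y-z|_\infty\le2H$ are flat. In that case $\chi=1$ and $g=\gamma$ on $Q_z^2$.

Suppose that $z$ is not deep. Choose a rough node $z'$ with $|z'-z|_\infty\le2H$. Let $M_z=\|\omega\|_{Q_z^1}$, and let $\varepsilon_z^*$ be the sum of $\varepsilon_y$ over $|y-z|_\infty\le2H$. We claim that
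\begin{equation}\label{shallow}
M_z\,H^k\sup_{Q_z^2}|\nabla^k(g-c_{z'})|\le CH\varepsilon_z^*\qquad(k=0,1,2).
\end{equation}
Only nodes $y$ with $|y-z|_\infty\le2H$ contribute to $g$ on $Q_z^2$. If such a node is rough, then the triangle inequality and \eqref{cz} give
\[
M_z|c_y-c_{z'}|\le H(E_y+E_{z'})+CH^{2+d/2}(|c_y|+|c_{z'}|)\le CH\varepsilon_z^* .
\]
If it is flat, then $M_z\le Ct_yH^{d/2}$. So \eqref{gam} with $c=c_{z'}$ gives $M_zH^k|\nabla^k(\gamma-c_{z'})|\le CHE_{z'}$ on $Q_z^2$. The product rule now yields \eqref{shallow}.

\medskip\noindent\emph{Step 3. The error $q=v-wg$.}
The cubes $K_z=Q_z^{1/2}$ tile $\R^d$ up to a null set. We have $q\in V$ and
\[
Lq=f-g+2\nabla w\cdot\nabla g+w\Delta g\qquad\text{in }\Omega .
\]

Let $z$ not be deep. Since $w\le\omega^2/H^2$, \eqref{cacc} gives $\|\nabla w\|_{K_z}\le CM_z/H$. Also $H^{2+d/2}\le M_z$. Hence \eqref{shallow}, \eqref{cz} and the roughness of $z'$ give
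\begin{equation}\label{q1}
H^{-1}\|q\|_{K_z}+H\|Lq\|_{K_z\cap\Omega}\le C\varepsilon_z^* .
\end{equation}

Let $z$ be deep. By \eqref{gam},
\begin{equation}\label{gamz}
|\gamma-c_z|+H|\nabla\gamma|\le Ct^{-1}H^{1-d/2}E_z\ \text{ on }Q_z^1,\qquad\|q\|_{Q_z^1}\le CHE_z .
\end{equation}
Together with \eqref{cz}, \eqref{flat1} and \eqref{lap}, this gives
\begin{equation}\label{q2}
H\|Lq\|_{K_z\cap\Omega}\le C\varepsilon_z .
\end{equation}

We next show that $q$ has a small local mean at a deep node. Let $\bar w=(\rho*w)(z)\in[t/4,3t]$. By the definition of $\gamma$, we have $(\rho*(wq))(z)=(\rho*(w^2(\gamma(z)-\gamma)))(z)$. Hence, with all convolutions evaluated at $z$,
\[
\bar w\,(\rho*q)=\bar w^2\big(\gamma(z)-\rho*\gamma\big)+\rho*\big((w^2-\bar w^2)(\gamma(z)-\gamma)\big)+\rho*\big((\bar w-w)q\big).
\]
As $\rho$ is radial, $|\gamma(z)-\rho*\gamma|\le H^2\sup_{Q_z^1}|\Delta\gamma|$. By \eqref{flat1} and the Poincar\'e inequality, $\|w-\bar w\|_{Q_z^1}\le C\kappa^{1/2}tH^{d/2}$. Therefore \eqref{lap} and \eqref{gamz} bound each of the three terms by $CtH^{1-d/2}\varepsilon_z$. Another application of the Poincar\'e inequality gives
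\begin{equation}\label{q3}
\|q\|_{K_z}\le CH\big(\|\nabla q\|_{Q_z^1}+\varepsilon_z\big).
\end{equation}

We sum the squares of \eqref{q1}, \eqref{q2} and \eqref{q3} and obtain
\[
\|q\|_a^2=b(Lq,q)\le\|Lq\|_b\|q\|_b\le C\varepsilon\,(\|q\|_a+\varepsilon).
\]
Thus $\|v-wg\|_a\le C\varepsilon$.

\medskip\noindent\emph{Step 4. Passing to the grid.}
The field $Y=\chi\tau\nabla\gamma$ is smooth and compactly supported. Hence $\int|\nabla Y|^2=\int(\dv Y)^2+\sum_{i<j}\int(\partial_iY_j-\partial_jY_i)^2$, and consequently
\[
\int\chi^2\tau^2|\nabla^2\gamma|^2\le C\int\big(\chi^2\tau^2|\Delta\gamma|^2+\chi^2|\nabla\tau|^2|\nabla\gamma|^2+\tau^2|\nabla\chi|^2|\nabla\gamma|^2\big).
\]
The first two terms contribute at most $CH^{-2}\varepsilon^2$, by \eqref{flat1} and \eqref{tau}--\eqref{lap}. A point with $\nabla\chi\ne0$ lies in $Q_y^1\cap Q_{z'}^1$ for a flat node $y$ and a rough node $z'$. There \eqref{gam} gives $\tau|\nabla\gamma|\le CH^{-d/2}E_{z'}$. So the third term obeys the same bound, and
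\begin{equation}\label{hess}
H^2\int\chi^2\tau^2|\nabla^2\gamma|^2\le C\varepsilon^2 .
\end{equation}

Define $g_H=\sum_z\av{g}{K_z}\phi_z$ and $\psi=g-g_H$. Then $|g_H|\le\|f\|_\infty$, and \eqref{ground} gives
\[
\|w\psi\|_a^2\le\sum_z\int_{K_z}\omega^2\big(|\nabla\psi|^2+H^{-2}\psi^2\big).
\]
If $z$ is not deep, its summand is at most $CM_z^2\sup_{Q_z^2}|\nabla g|^2\le C(\varepsilon_z^*)^2$, by \eqref{shallow}. If $z$ is deep, we use that $g\mapsto g_H$ reproduces affine functions. The Bramble--Hilbert lemma then bounds the summand by
\[
Ct_z^2H^2\|\nabla^2\gamma\|_{Q_z^2}^2\le CH^2\|\chi\tau\nabla^2\gamma\|_{Q_z^2}^2.
\]
By \eqref{hess}, $\|w\psi\|_a\le C\varepsilon$. Together with Step 3, this proves \eqref{goal}.

\medskip\noindent\emph{Step 5. Removing \eqref{A}.}
Both inequalities in \eqref{mainest} are invariant under dilation, so we may take $\ell=1$. If $H>1$, take $g_H=0$. This suffices because the Schur test gives $\|Tf\|_a^2=b(f,Tf)\le\|w\|_\infty\|f\|_b^2$.

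Let $H\le1$, and let $f$ be bounded. Exhaust $\Omega$ by increasing smooth open sets $\Omega_n$, with solution operators $T_n$ and torsion functions $w_n\le w\le1$. The functions $T_nf$ and $w_n$ are the $a$-orthogonal projections of $Tf$ and $w$ onto $H_0^1(\Omega_n)$, so they converge in $V$. The corresponding grid functions are bounded by $\|f\|_\infty$, so their nodal values converge along a subsequence. Hence \eqref{goal} holds on $\Omega$.

For $f\in L^2(\Omega)$, let $\bar f$ be its $L^2(\R^d)$ projection onto the piecewise constants of a grid of size $H^{1/2}$. Then
\[
\|\bar f\|_b\le\|f\|_b,\qquad\|\bar f\|_\infty\le H^{-d/4}\|f\|_b,\qquad\|T(f-\bar f)\|_a\le CH^{1/2}\|f\|_b,
\]
the last by the Poincar\'e inequality on the cells of that grid. Applying \eqref{goal} to $\bar f$ proves \eqref{mainest}.
\end{proof}

\begin{corollary}\label{ritz}
In the setting of Theorem \ref{main}, let $\lambda_{i,H}$ be the Ritz values of \eqref{evp} in $X_H$, with $\lambda_{i,H}=\infty$ for $i>\dim X_H$. Then
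\[
0\le\frac1{\lambda_i}-\frac1{\lambda_{i,H}}\le C_*H\ell\qquad\text{for all }i\ge1 .
\]
\end{corollary}

\begin{proof}
Let $\mathcal P$ be the $a$-orthogonal projection onto $X_H$. Then $b(f,Tf-\mathcal PTf)=\|Tf-\mathcal PTf\|_a^2$. Hence $0\le T-\mathcal PT\le\eta_a^2(X_H)$ as self-adjoint operators on $L^2(\Omega)$, and the min-max principle applies.
\end{proof}

\section{Augmented subspace method and its convergence}\label{S3}

We first state the method in $V$. Its fully discrete form is obtained by replacing $V$, $a$ and $T$ with their CR counterparts.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} (augmented subspace method for $k$ eigenpairs). Choose a finite-dimensional space $X\subset V$ and linearly independent $\widehat u_1^{(1)},\dots,\widehat u_k^{(1)}\in V$. For $n=1,2,\dots$:
\begin{enumerate}
\item Compute the $k$ lowest Ritz pairs $(\lambda_i^{(n)},u_i^{(n)})$ in $V^{(n)}=X+\spn\{\widehat u_1^{(n)},\dots,\widehat u_k^{(n)}\}$.
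\item Solve the $k$ source problems $\widehat u_i^{(n+1)}=\lambda_i^{(n)}Tu_i^{(n)}$.
\end{enumerate}}}
\medskip

Let $F^{(n)}$ be the $a$-orthogonal projection onto $\spn\{u_1^{(n)},\dots,u_k^{(n)}\}$, and let $e_i^{(n)}=\dist_a(u_i,V^{(n)})$. The next lemma is the argument of \cite{DangEnhanced,Guan}. We include it in order to have constants that involve only the exact eigenvalues.

\begin{lemma}\label{abstract}
Let $i\le k$, $\mu_i>\mu_{k+1}$ and $\eta=\eta_a(X)$. Then
\[
e_i^{(n+1)}\le\frac{\eta^2}{\mu_i-\mu_{k+1}}\,e_i^{(n)},\qquad
\|u_i-F^{(n)}u_i\|_a\le\Big(1+\frac{\mu_{k+1}\eta^2}{(\mu_i-\mu_{k+1})^2}\Big)^{1/2}e_i^{(n)} .
\]
\end{lemma}

\begin{proof}
Write $u=u_i$, $\mu=\mu_i$, $\nu=\mu_{k+1}$ and $F=F^{(n)}$. Let $\mathcal P$ be the $a$-orthogonal projection onto $V^{(n)}$, and let $r=u-\mathcal Pu$. Since $r$ is $a$-orthogonal to $X$, duality gives $\|r\|_b\le\eta\|r\|_a$.

Let $y_j$ be the $a$-orthonormal Ritz vectors in $V^{(n)}$, with reciprocal Ritz values $\nu_j$. The two eigenvalue equations give $(\mu-\nu_j)\,a(\mathcal Pu,y_j)=b(r,y_j)$. The functions $\nu_j^{-1/2}y_j$ are $b$-orthonormal, and $\nu_j\le\nu$ for $j>k$. Bessel's inequality therefore yields
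\[
\|(\mathcal P-F)u\|_a\le\frac{\nu^{1/2}}{\mu-\nu}\|r\|_b,\qquad\|(\mathcal P-F)u\|_b\le\frac{\nu}{\mu-\nu}\|r\|_b .
\]
The first of these bounds and Pythagoras' theorem give the estimate for $\|u-Fu\|_a$. The second gives $\|u-Fu\|_b\le\mu\eta\|r\|_a/(\mu-\nu)$. Since $u=Tu/\mu$ and $TFu\in V^{(n+1)}$,
\[
e_i^{(n+1)}\le\mu^{-1}\dist_a\big(T(u-Fu),X\big)\le\mu^{-1}\eta\|u-Fu\|_b\le\frac{\eta^2}{\mu-\nu}\,e_i^{(n)}. \qedhere
\]
\end{proof}

\begin{theorem}\label{iteration}
In the setting of Theorem \ref{main}, run Algorithm 1 with $X=X_H$. Let $i\le k$ and $\mu_i>\mu_{k+1}$, and put $\theta_i=C_*H\ell/(\mu_i-\mu_{k+1})$. Then, for every initial choice,
\begin{equation}\label{rate}
e_i^{(n+1)}\le\theta_i\,e_i^{(n)},\qquad\|u_i-F^{(n+1)}u_i\|_a\le\Big(1+\frac{\theta_i\,\mu_{k+1}}{\mu_i-\mu_{k+1}}\Big)^{1/2}\theta_i^{\,n}.
\end{equation}
\end{theorem}

\begin{proof}
Combine Theorem \ref{main} with Lemma \ref{abstract}, and use $e_i^{(1)}\le\|u_i\|_a=1$.
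\end{proof}

Because $C_*$ does not depend on the potential, a shift adapts the weight to higher eigenvalues.

\begin{corollary}\label{shift}
Let $\Lambda>0$, and form $X_H$ and Algorithm 1 with $L+\Lambda$ in place of $L$. Let $\lambda_i$ and $\lambda_{i,H}$ still denote eigenvalues and Ritz values of $L$, and suppose that $\lambda_i\le\Lambda$.
\begin{enumerate}
\item If $4C_*H\sqrt\Lambda\le1$, then $0\le\lambda_{i,H}-\lambda_i\le8C_*H\Lambda^{3/2}$.
\item If $\lambda_{k+1}\ge2\Lambda$, then $\theta_i\le6C_*H\sqrt\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\ell=\Lambda^{-1/2}$. Corollary \ref{ritz} gives $(\lambda_i+\Lambda)^{-1}-(\lambda_{i,H}+\Lambda)^{-1}\le C_*H\Lambda^{-1/2}$. Under the first hypothesis it follows that $\lambda_{i,H}+\Lambda\le4\Lambda$. Multiplying by $(\lambda_i+\Lambda)(\lambda_{i,H}+\Lambda)\le8\Lambda^2$ gives the first assertion. Under the second hypothesis, the shifted gap is at least $(2\Lambda)^{-1}-(3\Lambda)^{-1}=(6\Lambda)^{-1}$.
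\end{proof}

Thus, on every open subset of the unit cube and for $\Lambda\ge1$, a coarse space of dimension $O(\Lambda^{d/2})$ makes these contraction factors at most $1/2$.

We turn to the CR element. Let $\Omega\subset(0,1)^d$, $d\in\{2,3\}$, be a Lipschitz polytope, with any number of holes and corners. Let $\mathcal T_h$ be a shape-regular simplicial mesh of $\Omega$ with maximal diameter $h$. It may be graded, and it need not be related to the coarse grid. Let $V_h$ be the CR space, $a_h$ the elementwise version of $a$, $\|\cdot\|_{a,h}$ its norm, and $T_h$ the discrete solution operator. In the rest of this section, $C$ may also depend on the shape regularity.

We measure the accuracy of the fine mesh by the smallest number $\delta_h\ge h$ such that
\[
\|Tf-T_hf\|_{a,h}\le\delta_h\|f\|_b,\qquad\|Tf-T_hf\|_b\le\delta_h^2\|f\|_b,\qquad\forall f\in L^2(\Omega).
\]
For fixed $\Omega$ and $\beta$, we have $\delta_h\to0$ as $h\to0$, and $\delta_h=O(h)$ if $\Omega$ is convex.

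Two standard operators are needed. The CR interpolation $I_h:V+V_h\to V_h$ preserves face means and is the identity on $V_h$. On each element $K$ it satisfies
\begin{equation}\label{Ih}
\|\nabla I_hu\|_K\le\|\nabla u\|_K,\qquad\|u-I_hu\|_K\le Ch\|\nabla u\|_K .
\end{equation}
The operator $J_h:V_h\to V$ produces a conforming linear function by averaging at interior vertices. With $\nabla_h$ the elementwise gradient, the estimates of \cite{KarakashianPascal} and the trace inequality give
\begin{equation}\label{Jh}
h^{-1}\|v_h-J_hv_h\|_b+\|\nabla_h(v_h-J_hv_h)\|_b\le C\inf_{u\in V}\|\nabla_h(v_h-u)\|_b .
\end{equation}
The discrete coarse space is obtained from one fine solve:
\[
X_{H,h}=\spn\{I_h(\widetilde w\phi_z)\}_z\subset V_h,\qquad\widetilde w=J_hT_h1 .
\]

\begin{theorem}\label{CR}
In this setting, let $H\le1$ and let $\ell\le1$ satisfy \eqref{ell}. Assume that
\begin{equation}\label{resolution}
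h^2\|\beta\|_\infty\le1,\qquad\delta_h\le(H\ell)^{(d+2)/4}.
\end{equation}
Then
\[
\inf_{x\in X_{H,h}}\|T_hf-x\|_{a,h}^2\le CH\ell\,\|f\|_b^2,\qquad\forall f\in L^2(\Omega),
\]
where $C$ depends only on $d$ and the shape regularity of $\mathcal T_h$. Consequently, Algorithm 1 in $V_h$ with $X=X_{H,h}$ satisfies \eqref{rate} for the CR eigenpairs, with $C$ in place of $C_*$.
\end{theorem}

\begin{proof}
Since $|\Omega|\le1$, \eqref{Jh} and $h^2\|\beta\|_\infty\le1$ give $\|w-\widetilde w\|_a\le C\delta_h$ and $\|w-\widetilde w\|_b\le C\delta_h^2$. Let $g_H$ be as in \eqref{mainest}. We have $\|\nabla g_H\|_\infty\le CH^{-1}\|g_H\|_\infty$ and $\delta_h\le H$, so
\[
\|(w-\widetilde w)g_H\|_a\le C\|g_H\|_\infty(\delta_h+H^{-1}\delta_h^2)\le C(H\ell)^{1/2}\|f\|_b .
\]
By \eqref{Ih}, $I_h$ is bounded in the norm $\|\cdot\|_{a,h}$. Hence
\[
\|T_hf-I_h(\widetilde wg_H)\|_{a,h}\le C\big(\|T_hf-Tf\|_{a,h}+\|Tf-wg_H\|_a+\|(w-\widetilde w)g_H\|_a\big)\le C(H\ell)^{1/2}\|f\|_b .
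\]
The proof of Lemma \ref{abstract} applies to $V_h$, $a_h$ and $T_h$ without change.
\end{proof}

\begin{remark}
For the Laplacian in the plane and $\ell=1$, condition \eqref{resolution} reads $\delta_h\le H$. Enlarging a coarse space cannot increase $\eta_a$. So if a fitted conforming coarse space is available, it can be added to $X_{H,h}$, and the second order of \cite{Guan} on convex polygons is retained.
\end{remark}

\section{Sharpness of the estimates}\label{S4}

Let $\beta=0$, and consider the slit cube
\[
\Omega=(0,1)^d\setminus\Gamma,\qquad\Gamma=\{x:\ x_1=1/3,\ x_2\le1/2\}.
\]
Let $S_H^p$ be the space of continuous functions that have degree at most $p$ in each variable on each grid cell.

\begin{theorem}\label{sharp}
There are $c,H_0>0$, depending only on $d$ and $p$, such that the following hold for every $H=2^{-j}\le H_0$, $j\in\mathbb N$.
\begin{enumerate}
\item For every weight $\widetilde w\in V$, we have $\eta_a^2(\widetilde wS_H^p)\ge cH$.
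\item For $X=X_H$ and $k=1$, Algorithm 1 has initial functions arbitrarily close to $u_1$ for which $e_1^{(2)}\ge cH\,e_1^{(1)}>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose balls $B_1,B_2$ centred on $\Gamma$ whose doubles are disjoint and compactly contained in $(0,1)^d\cap\{x_2<1/2\}$. Let $\chi_m\in C_c^\infty(2B_m)$ equal one on $B_m$, and put $v_m^\pm=\chi_m\,(x_1-1/3)^\pm$. Then $v_m^\pm=Tf_m^\pm$ with bounded functions $f_m^\pm$. We claim that there is $\epsilon=\epsilon(d,p)>0$ such that, for each $m$, one of the two signs satisfies
\begin{equation}\label{claim}
\inf_{g\in S_H^p}\|\nabla(v_m^\pm-\widetilde wg)\|_{B_m}^2\ge\epsilon^2H .
\end{equation}

Suppose that $g_+$ and $g_-$ violate \eqref{claim} for the respective signs. At least $C^{-1}H^{1-d}$ cells in $B_m$ are cut by $\Gamma$. On one of them, $K$, both errors have squared gradient norm at most $C\epsilon^2H^d$. The errors vanish on $\Gamma$, so their squared $L^2(K)$ norms are at most $C\epsilon^2H^{d+2}$.

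The slit divides $K$ in the ratio $1:2$, so the set $K\cap\{v_m^+\ge H/6\}$ has measure at least $H^d/6$. By Chebyshev's inequality, both errors are at most $C\epsilon H$ on half of this set. There, for small $\epsilon$, we have $|\widetilde wg_+|\ge H/12$ and $|\widetilde wg_-|\le C\epsilon H$. Hence $g_+\ne0$ and $|g_-|\le C\epsilon|g_+|$ on a subset of $K$ of measure at least $H^d/12$.

By the Remez inequality \cite{Brudnyi}, the supremum of a polynomial of bounded degree over $K$ is at most a constant times its supremum over such a subset. Thus $\sup_K|g_-|\le C\epsilon\sup_K|g_+|$. The same holds with the signs exchanged, which is impossible for small $\epsilon$. This proves \eqref{claim}.

Let $\mathcal F$ be the span of the two functions $f_m^\pm$ selected by \eqref{claim}. It has dimension two, and since the balls $2B_m$ are disjoint,
\begin{equation}\label{two}
\dist_a(Tf,\widetilde wS_H^p)^2\ge cH\|f\|_b^2,\qquad\forall f\in\mathcal F .
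\end{equation}
This gives the first assertion.

For the second assertion, we first check that $u_1\notin X_H$. Suppose that $u_1=wg$ with $g\in S_H$. Then $g$ is analytic in the connected set $\Omega$, so it is a single multilinear polynomial there. It follows that $\lambda_1wg=g-2\nabla w\cdot\nabla g$. On $\Gamma\cap B_1$ this gives $g=2\,\partial_1w\,\partial_1g$ from either side. By Hopf's lemma, the two one-sided values of $\partial_1w$ have opposite signs, so $g=0$ there. Then $\partial_1u_1=0$ on $\Gamma\cap B_1$, which contradicts Hopf's lemma for $u_1$.

Let $\mathcal Q$ be the $a$-orthogonal projection onto the complement of $X_H$, and let $z_0=\mathcal Qu_1\ne0$. Apply \eqref{two} with $\widetilde w=w$ and $p=1$. Choose $0\ne f\in\mathcal F$ with $a(\mathcal QTf,z_0)=0$, and put $z=\mathcal QTf/\|\mathcal QTf\|_a$. Since $b(f,z)=\|\mathcal QTf\|_a$, \eqref{two} gives $\|z\|_b^2\ge cH$.

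Start Algorithm 1 from $u_1+sz$ with small $s>0$. Then $e_1^{(1)}=s+O(s^2)$. At $s=0$ the lowest Ritz value is simple and equals its minimal possible value $\lambda_1$. It is therefore $\lambda_1+O(s^2)$, and a multiple of the Ritz vector has the form $u_1+s(z+x)+O(s^2)$ with $x\in X_H$. The terms of order $s$ in the Ritz equation, tested with $x$, give
\[
b(z,x)=\mu_1\|x\|_a^2-\|x\|_b^2\ge0.
\]
The next space is
\[
V^{(2)}=X_H+\spn\{z_0+s\lambda_1\mathcal QT(z+x)+O(s^2)\}.
\]
Since $z$ is a unit vector that is $a$-orthogonal to $z_0$ and $X_H$,
\[
e_1^{(2)}\ge s\lambda_1\,a(T(z+x),z)-O(s^2)\ge s\lambda_1\|z\|_b^2-O(s^2).
\]
The second assertion follows for all sufficiently small $s$, after decreasing $c$.
\end{proof}

\section{Concluding remarks}\label{S5}

One torsion function turns a Cartesian grid into a coarse space for the Dirichlet problem for $-\Delta+\beta$, on every bounded open set and for every bounded $\beta\ge0$. The reciprocal Ritz values and the augmented subspace iteration converge at first order in $H$. The domain and the potential enter only through $\|w\|_\infty$ and, for the iteration, the spectral gap. In this generality the order is sharp.

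The results concern exact linear solves, and we have not studied the conditioning of the generating system $\{w\phi_z\}$. The CR estimate is deduced from the continuous one and needs the resolution condition \eqref{resolution}. Whether it holds for all $h\le H$ is left open.

\begin{thebibliography}{99}\small
\bibitem{ACF} H.~W. Alt, L.~A. Caffarelli and A. Friedman, Variational problems with two phases and their free boundaries, Trans. Amer. Math. Soc. 282 (1984), 431--461.
\bibitem{ADFJM} D.~N. Arnold, G. David, M. Filoche, D. Jerison and S. Mayboroda, Computing spectra without solving eigenvalue problems, SIAM J. Sci. Comput. 41 (2019), B69--B92.
\bibitem{BabuskaLipton} I. Babu\v ska and R. Lipton, Optimal local approximation spaces for generalized finite element methods with application to multiscale problems, Multiscale Model. Simul. 9 (2011), 373--406.
\bibitem{Bishop} C.~J. Bishop, A characterization of Poissonian domains, Ark. Mat. 29 (1991), 1--24.
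\bibitem{Brezina} M. Brezina, R. Falgout, S. MacLachlan, T. Manteuffel, S. McCormick and J. Ruge, Adaptive smoothed aggregation ($\alpha$SA), SIAM J. Sci. Comput. 25 (2004), 1896--1920.
\bibitem{Brudnyi} Yu.~A. Brudnyi and M.~I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR Izv. 7 (1973), 345--356.
\bibitem{CJK} L.~A. Caffarelli, D. Jerison and C.~E. Kenig, Some new monotonicity theorems with applications to free boundary problems, Ann. of Math. 155 (2002), 369--404.
\bibitem{DalMasoGarroni} G. Dal Maso and A. Garroni, New results on the asymptotic behavior of Dirichlet problems in perforated domains, Math. Models Methods Appl. Sci. 4 (1994), 373--407.
\bibitem{DalMasoMurat} G. Dal Maso and F. Murat, Asymptotic behaviour and correctors for Dirichlet problems in perforated domains with homogeneous monotone operators, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 24 (1997), 239--290.
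\bibitem{DangEnhanced} H. Dang, Y. Wang, H. Xie and C. Zhou, Enhanced error estimates for augmented subspace method, arXiv:2106.00548.
\bibitem{DangNonnested} H. Dang, H. Xie, G. Zhao and C. Zhou, A nonnested augmented subspace method for eigenvalue problems with curved interfaces, arXiv:2008.07691.
\bibitem{Villeroche} A. de Villeroch\'e, B. Bogosel, S. Breuils, D. Bucur and J.-O. Lachaud, Neural networks for spectral optimization, arXiv:2609.36047.
\bibitem{Duprez} M. Duprez and A. Lozinski, $\phi$-FEM: a finite element method on domains defined by level-sets, SIAM J. Numer. Anal. 58 (2020), 1008--1028.
\bibitem{FilocheMayboroda} M. Filoche and S. Mayboroda, Universal mechanism for Anderson and weak localization, Proc. Natl. Acad. Sci. USA 109 (2012), 14761--14766.
\bibitem{Guan} Z. Guan, Y. Wang, H. Xie and C. Zhou, Enhanced error estimates for augmented subspace method with Crouzeix-Raviart element, arXiv:2405.00399.
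\bibitem{HackbuschSauter} W. Hackbusch and S.~A. Sauter, Composite finite elements for the approximation of PDEs on domains with complicated micro-structures, Numer. Math. 75 (1997), 447--472.
\bibitem{Hansbo} P. Hansbo, M.~G. Larson and K. Larsson, Cut finite element methods for linear elasticity problems, arXiv:1703.04377.
\bibitem{Hollig} K. H\"ollig, U. Reif and J. Wipper, Weighted extended B-spline approximation of Dirichlet problems, SIAM J. Numer. Anal. 39 (2001), 442--462.
\bibitem{Kantorovich} L.~V. Kantorovich and V.~I. Krylov, Approximate Methods of Higher Analysis, Noordhoff, Groningen, 1958.
\bibitem{KarakashianPascal} O.~A. Karakashian and F. Pascal, A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems, SIAM J. Numer. Anal. 41 (2003), 2374--2399.
\bibitem{Knyazev} A.~V. Knyazev, Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method, SIAM J. Sci. Comput. 23 (2001), 517--541.
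\bibitem{LinXie} Q. Lin and H. Xie, A multi-level correction scheme for eigenvalue problems, Math. Comp. 84 (2015), 71--88.
\bibitem{MalqvistPeterseim} A. M\aa lqvist and D. Peterseim, Computation of eigenvalues by numerical upscaling, Numer. Math. 130 (2015), 337--361.
\bibitem{MelenkBabuska} J.~M. Melenk and I. Babu\v ska, The partition of unity finite element method: basic theory and applications, Comput. Methods Appl. Mech. Engrg. 139 (1996), 289--314.
\bibitem{Rosler} F. R\"osler and A. Stepanenko, Computing eigenvalues of the Laplacian on rough domains, arXiv:2104.09444.
\bibitem{XieZhangOwhadi} H. Xie, L. Zhang and H. Owhadi, Fast eigenpairs computation with operator adapted wavelets and hierarchical subspace correction, SIAM J. Numer. Anal. 57 (2019), 2519--2550.
\bibitem{XuXieZhang} F. Xu, H. Xie and N. Zhang, A parallel augmented subspace method for eigenvalue problems, arXiv:1908.10251.
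\bibitem{XuZhou} J. Xu and A. Zhou, A two-grid discretization scheme for eigenvalue problems, Math. Comp. 70 (2001), 17--25.
\end{thebibliography}
\end{document}
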